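# Dimension-Independent Estimation of Log-Concave Normalizing Constants with Near-Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalizing constant $Z=\int e^{-V}$ is the evidence used to compare Bayesian models. For a strongly convex and smooth $V$ on $\mathbb R^d$ with condition number $\kappa$, Ge et al. (2020) showed that $\tilde O((d^{4/3}\kappa+d^{7/6}\kappa^{7/6})/\epsilon^2)$ first-order queries give relative error $\epsilon$, and that $d^{1-o(1)}/\epsilon^{2-o(1)}$ are necessary. We close the gap in $d$ and $\epsilon$ up to logarithmic factors with an unbiased, polynomial-time estimator that uses $\tilde O(\kappa d/\epsilon^2)$ queries. When $V$ is an average of $n$ convex terms plus a quadratic, the estimator uses $2n+\tilde O(\kappa D/\epsilon^2)$ queries to individual terms. Here $D\le d$ is an effective dimension, controlled by the trace of a Hessian upper bound. A lower bound shows that this is optimal in all four parameters, up to logarithms, when $\kappa\le\min\{n,D\}$ and $\epsilon$ is not exponentially small in $D$.

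## 1 Introduction

Computing $Z=\int_{\mathbb R^d}e^{-V(x)}dx$ is a basic task in Bayesian model selection, in the evaluation of energy-based models, and in free-energy calculations. The benchmark case is a strongly convex and smooth potential $V$, accessed through values and gradients. The goal is an estimate in $[(1-\epsilon)Z,(1+\epsilon)Z]$.

The standard approach is annealing. It writes $Z$ as a product of ratios and estimates them from $\tilde O(d/\epsilon^2)$ samples. That number already matches the lower bound of Ge et al. (2020), so every query spent per sample is overhead. Their multilevel method reduced the overhead to $d^{1/3}$. Faster samplers reduce it further, but we know of none with polylogarithmic cost, even for constant $\kappa$. The overhead is much larger when $V$ is a sum over a data set and each query touches one data point.

This paper removes the overhead in $d$ and $n$, up to logarithms. Our main contributions are:

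- We give an unbiased estimator with $\mathbb E|\hat Z/Z-1|\le\epsilon$ that uses $2n+\tilde O(\kappa D/\epsilon^2)$ component queries (Theorem 4.4). The ambient dimension does not appear, even in the logarithms. For $n=1$ and $D=d$, this is the cost of *one* Langevin Monte Carlo sample with KL error $\epsilon^2$ in the analysis of Durmus et al. (2019).
- We prove that $\tilde\Omega(n+D\min\{n,\kappa,D\}/\epsilon^2)$ queries are necessary (Theorem 5.1). The complexity is therefore $\tilde\Theta(d/\epsilon^2)$ for well-conditioned potentials, and $\tilde\Theta(n+\kappa D/\epsilon^2)$ for finite sums with $\kappa\le n\wedge D$.
- The estimator is the importance weight of a single path. The drift of the path consists of posterior means at $\tilde O(D/\epsilon^2)$ times. We compute all of them together, using coupled Langevin chains that share their gradient queries through a random dyadic interpolation in time.

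**Table 1.** Query complexity for relative error $\epsilon$, with logarithmic factors omitted.

| Bound | Method | Terms | Queries | Reference |
|---|---|---|---|---|
| Upper | Multilevel annealing | $1$ | $(d^{4/3}\kappa+d^{7/6}\kappa^{7/6})/\epsilon^2$ | Ge et al. (2020) |
| Upper | Annealing, high-accuracy sampler of cost $Q$ | $1$ | $dQ/\epsilon^2$ | Standard |
| Upper | Annealing, finite-sum sampler | $n$ | $d(n+\kappa d+\kappa\sqrt{nd})/\epsilon^2$ | Via Lee et al. (2021) |
| **Upper** | Multilevel path weight | $n$ | $n+\kappa D/\epsilon^2$ | **Theorem 4.4** |
| Lower | Any | $1$ | $d^{1-o(1)}/\epsilon^{2-o(1)}$ | Ge et al. (2020) |
| **Lower** | Any | $n$ | $n+D\min\{n,\kappa,D\}/\epsilon^2$ | **Theorem 5.1** |

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors, and $\wedge,\vee$ denote minimum and maximum. The dyadic grid of level $j\ge0$ is $\mathcal T_j=\{k2^{-j}:0\le k<2^j\}$, and $\lfloor t\rfloor_j=2^{-j}\lfloor2^jt\rfloor$.

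## 2 Related Work

**Normalizing Constants.** Annealing is the basis of volume and integration algorithms (Lovász and Vempala, 2006; Cousins and Vempala, 2018). Brosse et al. (2018) combined it with Langevin Monte Carlo. The closest work to ours is Ge et al. (2020). Our lower bound refines their construction, which takes a product of low-dimensional Gaussians perturbed on hidden cells. Guo et al. (2025) analyzed annealed importance sampling and diffusion-based estimators beyond log-concavity.

**Faster Samplers.** Recent high-accuracy samplers include those of Chen et al. (2026a,b) and Bou-Rabee (2026). OpenAI (2026) gave a sampler with $d^{o(1)}$ queries for condition number two and constant total variation error, with unrestricted computation. If it reaches the accuracy that annealing needs at the same cost, it gives $d^{1+o(1)}/\epsilon^2$ for $n=1$. Our bound has only logarithmic overhead, is dimension-free, and holds for component queries.

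**Path Weights and Multilevel Methods.** The optimal drift that we approximate is due to Föllmer (1985); see also Lehec (2013). Zhang and Chen (2022) used its path weights to estimate $Z$. Huang et al. (2024) estimated a diffusion drift by an inner Langevin chain at each time. Multilevel Monte Carlo was introduced by Heinrich (2001) for integrals that depend on a parameter, and by Giles (2008) for stochastic differential equations. We use both forms, together with the random-level estimator of Rhee and Glynn (2015).

**Dimension-free Sample Complexity.** Freund et al. (2022), Liu et al. (2023) and Zhang et al. (2026) proved sampling bounds in terms of $\operatorname{tr}(H)$, where $H$ bounds the Hessian. As in Freund et al. (2022), we integrate the Gaussian part of the dynamics exactly. As in Zhang et al. (2026), we measure local errors in the $H$-norm and bound gradient moments by Stein's identity.

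## 3 Preliminaries

### 3.1 Assumptions

We consider potentials
$$V(x)=\frac\alpha2\|x\|^2+U(x),\qquad U=\frac1n\sum_{i=1}^nf_i,\qquad\alpha>0.$$
A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$.

**Assumption 3.1.** Each $f_i$ is convex with $\beta$-Lipschitz gradient, where $\beta>0$. There is a matrix $0\preceq H\preceq\beta I$ such that $\frac12\|x\|_H^2-U(x)$ is convex. The algorithm is given $\alpha$, $\beta$, a point $\bar x$ with $\|\nabla V(\bar x)\|^2\le\alpha$, and a number
$$D\ge1\vee\sum_{j=1}^d\Big(\frac{\lambda_j(H)}{\alpha}\wedge1\Big).$$
It is not given $H$. We write $\kappa=\lceil\beta/\alpha\rceil$.

**Remark 3.2.** For twice differentiable $U$, the condition on $H$ reads $\nabla^2U\preceq H$. Both $D=d$ and $D=1\vee(\operatorname{tr}(H)/\alpha)$ are admissible. Every strongly convex smooth potential is covered with $n=1$. The point $\bar x$ can be found from any $x_{\rm init}$ by SVRG (Johnson and Zhang, 2013), using $O((n+\kappa)\log(2+\kappa(V(x_{\rm init})-\min V)))$ expected queries.

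### 3.2 Normalization

Query all $n$ terms at $\bar x$, and set $x_0=-\nabla V(\bar x)/\sqrt\alpha$ and
$$\tilde f_i(y)=f_i(\bar x+y/\sqrt\alpha)-f_i(\bar x)-\langle\nabla f_i(\bar x),y\rangle/\sqrt\alpha.$$
A change of variables gives
$$Z=(2\pi/\alpha)^{d/2}e^{-V(\bar x)+\|x_0\|^2/2}\;\mathbb E_{Y\sim N(x_0,I)}\exp\Big(-\frac1n\sum_i\tilde f_i(Y)\Big).$$
The prefactor is known. For the upper bound we may therefore drop the tildes and assume
$$Z=\mathbb E_{Y\sim N(x_0,I)}e^{-U(Y)},\quad\|x_0\|\le1,\quad f_i(0)=0,\quad\nabla f_i(0)=0,\quad\alpha=1,\quad\beta=\kappa.$$

Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue at least $1$. Put $\Pi^\perp=I-\Pi$ and $M=\Pi+H\Pi^\perp$. Then
$$M\preceq I,\qquad\operatorname{tr}M\le D,\qquad\operatorname{tr}H\le\kappa D.$$
We compare points using
$$B(x,y)=\langle\nabla U(x)-\nabla U(y),x-y\rangle,\qquad\rho^2(x,y)=\frac1{\kappa n}\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2.$$
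The function $\rho$ satisfies the triangle inequality, and $\rho^2\le B$ by Lemma F.1.

### 3.3 Path importance sampling framework

Fix times $1=s_0>\dots>s_N>s_{N+1}=0$, and let $\Delta_k=s_k-s_{k+1}$. Let $\omega$ be a random seed, and let $\hat g_k$ be any measurable function of $(\omega,X_0,\dots,X_k)$. With independent $\zeta_k\sim N(0,I)$, define
$$X_0=x_0,\qquad X_{k+1}=X_k-\Delta_k\hat g_k+\sqrt{\Delta_k}\,\zeta_k,\qquad X_*=X_{N+1},\tag{1}$$
$$\hat Z=\exp\Big(-U(X_*)+\sum_{k=0}^N\Big[\sqrt{\Delta_k}\langle\hat g_k,\zeta_k\rangle-\frac{\Delta_k}2\|\hat g_k\|^2\Big]\Big).\tag{2}$$

Let $\mathbb Q$ be the joint law of the seed and the path, and let $\mathbb W$ be that law when $\hat g\equiv0$. The *ideal law* $\mathbb P$ is given by $d\mathbb P/d\mathbb W=e^{-U(X_*)}/Z$. It has three properties:

- The seed is independent of the path.
- Given $X_*$, the path is a Brownian bridge observed on the grid.
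- For $k\le N$, the law of $X_*$ given $X_0,\dots,X_k$ is $\pi_{s_k,X_k}$, where
$$\pi_{s,x}(y)\propto\exp\big(-U(y)-\|y-x\|^2/(2s)\big).$$

Define the martingale $g_k=\mathbb E_{\mathbb P}[\nabla U(X_*)\mid X_0,\dots,X_k]$. The following is a discrete form of the usual entropy bound for the Föllmer drift.

**Lemma 3.3.** We have $\mathbb E_{\mathbb Q}\hat Z=Z$ and
$$\big(\mathbb E_{\mathbb Q}|\hat Z/Z-1|\big)^2\le2\,\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_{k=0}^N\Delta_k\,\mathbb E_{\mathbb P}\|\hat g_k-g_{k+1}\|^2.$$

The right-hand side involves only the ideal path, so we never need to track how drift errors perturb the actual one. In the analysis of the upper bound, an unmarked $\mathbb E$ refers to $\mathbb P$.

## 4 Dimension-free Analysis of the Multilevel Estimator

Fix positive integers $\Lambda$ and $L$. The grid consists of $\Lambda$ *epochs* with scales $S=1,\frac12,\dots,2^{1-\Lambda}$. The epoch of scale $S$ contains the times
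$$s(t)=S(1-t/2),\qquad t\in\mathcal T_L.$$
Thus $N=\Lambda2^L$ and $s_N=2^{-\Lambda}$. The last step uses $\hat g_N=0$. Within an epoch we index by $t$, writing $X(t)$, $g(t)$, $Y(t,\theta)$, and so on.

**The Langevin Curve.** We first describe an idealized object. Let $W$ be a two-sided Brownian motion in an auxiliary time $\theta$, independent of the path. For $k\le N$, let $\xi_k$ and $Y_k$ be the stationary solutions (Lemma F.3) of
$$d\xi_k=-\frac{\xi_k}{s_k}d\theta+\sqrt2\,dW,\qquad dY_k=-\Big[\nabla U(Y_k)+\frac{Y_k-X_k}{s_k}\Big]d\theta+\sqrt2\,dW.$$
All of these equations use the same $W$. The $\xi_k$ form a centered Gaussian family with
$$\mathbb E\,\xi_k(\theta)\xi_{k'}(\theta')^\top=\frac{2s_ks_{k'}}{s_k+s_{k'}}e^{-(\theta-\theta')/s_k}I\qquad(\theta\ge\theta'),\tag{3}$$
so they can be sampled without queries.

Given the path, $Y_k(\theta)\sim\pi_{s_k,X_k}$. By Lemma F.2, the displacement $v_k=X_k+\xi_k-Y_k$ satisfies
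$$\frac{dv_k}{d\theta}=-\frac{v_k}{s_k}+\nabla U(Y_k),\qquad\mathbb E[v_k(\theta)\mid\text{path}]=s_kg_k.\tag{4}$$
Estimating the drift thus amounts to estimating the mean of the curve $t\mapsto v(t,\theta)$. The next two lemmas show that this curve has the size and regularity of a Brownian motion in $D$ dimensions.

**Lemma 4.1 (Moments, dimension-free).** We have $\mathbb EB(X_*,0)+\|g_0\|^2\le3D$. For all $k\le N$ and all $\theta$, we have $\mathbb E\|v_k(\theta)\|^2\le11s_kD$.

**Lemma 4.2 (Regularity, dimension-free).** In the epoch of scale $S$, for all $t,t'\in\mathcal T_L$ and all $\theta$,
$$S^{-1}\mathbb E\|v(t,\theta)-v(t',\theta)\|^2+\mathbb EB\big(Y(t,\theta),Y(t',\theta)\big)\lesssim|t-t'|\,D.$$

**The Level-$\ell$ Chain.** Fix an epoch and a level $0\le\ell\le L$. Set
$$h=\frac{S}{2^{\ell+11}\kappa},\qquad R=2^{\ell+11}\kappa L,\qquad\mu_t=e^{-h/s(t)},\qquad h_t=s(t)(1-\mu_t).$$
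The horizon $Rh=SL$ is the same at every level.

For $0\le r<R$, independently draw $I_r$ uniformly from $\{1,\dots,n\}$ and $J_r\ge0$ with $\Pr(J_r=j)=2^{-j-1}$. These draws are shared by all $t$. For $t\in\mathcal T_\ell$, start from $\hat v_0(t)=0$ and iterate
$$\begin{aligned}
\hat Y_r(t)&=X(t)+\xi(t,rh)-\hat v_r(t),\\
\hat G_r(t)&=2^{J_r+1}\Big[\nabla f_{I_r}\big(\hat Y_r(\lfloor t\rfloor_{J_r})\big)-\nabla f_{I_r}\big(\hat Y_r(\lfloor t\rfloor_{J_r-1})\big)\Big],\\
\hat v_{r+1}(t)&=\mu_t\hat v_r(t)+h_t\hat G_r(t).
\end{aligned}\tag{5}$$
By convention $\hat Y_r(\lfloor t\rfloor_{-1})=0$, and $\hat G_r(t)=0$ when $J_r>\ell$. The output of the chain is the curve $A_\ell(t)=\hat v_R(\lfloor t\rfloor_\ell)$ on $\mathcal T_L$.

The average of $\hat G_r(t)$ over $(I_r,J_r)$ telescopes to $\nabla U(\hat Y_r(t))$. Step $r$ makes queries only at the $2^{J_r}$ points of $\mathcal T_{J_r}$, and only if $J_r\le\ell$. It therefore updates all $2^\ell$ points with $(\ell+1)/2$ expected queries.

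**Lemma 4.3 (Strong error, dimension-free).** For every $t\in\mathcal T_L$,
$$\mathbb E\|A_\ell(t)-v(t,SL)\|^2\lesssim(\ell+1)2^{-\ell}SD.$$

**The Estimator.** In each epoch, and for each $\ell\le L$, run $2^{L-\ell}$ independent pairs of chains of levels $\ell$ and $\ell-1$. The two chains of a pair share their Gaussian family $\xi$, and $A_{-1}=0$. Define
$$\hat g(t)=\frac1{s(t)}\sum_{\ell=0}^L2^{\ell-L}\sum_{m=1}^{2^{L-\ell}}\Big(A_\ell^{(\ell,m)}(t)-A_{\ell-1}^{(\ell,m)}(t)\Big).\tag{6}$$
The seed $\omega$ consists of all the variables $\xi$, $I_r$ and $J_r$.

By induction on $r$, the vector $\hat v_r(t)$ depends on the path only through the values $X(\lfloor t\rfloor_j)$, and $\lfloor t\rfloor_j\le t$. Hence (6) is a valid drift in (1). The algorithm draws $\omega$ and visits the grid in order. At time $t$ it does the following:

1. For every chain whose grid contains $t$, it runs all steps of (5) at $t$. It makes a query only when $J_r\le\ell$ and $t\in\mathcal T_{J_r}$, and stores the answer. Every other gradient in (5) was stored at an earlier time.
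2. It forms (6) and takes the step (1).

After the last step it evaluates $U(X_*)$ with $n$ queries and returns (2).

**Theorem 4.4.** There is a universal constant $C\ge2$ with the following property. Under Assumption 3.1, let $0<\epsilon\le1/2$ and
$$\Lambda=\lceil\log_2(C\kappa D/\epsilon^2)\rceil,\qquad L=\lceil\log_2(C\Lambda^3D/\epsilon^2)\rceil.$$
Then the output of the algorithm satisfies $\mathbb E_{\mathbb Q}\hat Z=Z$ and $\mathbb E_{\mathbb Q}|\hat Z/Z-1|\le\epsilon$. The expected number of queries is
$$2n+O\Big(\frac{\kappa D}{\epsilon^2}\log^7\frac{\kappa D}\epsilon\Big).$$
The number of real arithmetic operations and random draws is polynomial in $n,d,\kappa,D$ and $1/\epsilon$.

Running with accuracy $\epsilon/6$ and stopping at six times the expected cost gives a worst-case query bound with success probability $2/3$. A median of $O(\log(1/\delta))$ runs raises this to $1-\delta$.

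**Remark 4.5.** Consider Bayesian logistic regression with a standard Gaussian prior and $n$ features $a_i$ of norm at most one. Here $f_i$ is $n$ times the $i$-th loss, so $\beta=n/4$ and $H=\frac14\sum_ia_ia_i^\top$. Theorem 4.4 computes the evidence at the cost of $\tilde O(D/\epsilon^2)$ passes over the data. With full gradients, the bound of Ge et al. (2020) is $\tilde O((d^{4/3}n+d^{7/6}n^{7/6})/\epsilon^2)$ passes.

## 5 Lower Bound on the Query Complexity

**Theorem 5.1.** Let $n,\kappa,D,d$ be positive integers and let $0<\epsilon\le1/2$. Suppose that $\Lambda_0:=\lceil\log_2(D/\epsilon^2)\rceil\le D\le d$. Suppose that a randomized algorithm makes at most $T$ queries, and achieves $|\hat Z/Z-1|\le\epsilon$ with probability at least $2/3$ on every instance of Assumption 3.1 with these parameters. Then
$$T\gtrsim n+\frac{D\min\{n,\kappa,D\}}{\epsilon^2\Lambda_0^8}.$$
This holds even if every $f_i$ is $C^\infty$, the minimizer of $V$ is known, and queries return derivatives of all orders.

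Under the stated condition on $\epsilon$, Theorems 4.4 and 5.1 give the complexity $\tilde\Theta(n+\kappa D/\epsilon^2)$ whenever $\kappa\lesssim n\wedge D$. The case $n=1$, $\kappa=O(1)$, $D=d$ gives $\tilde\Theta(d/\epsilon^2)$ in the setting of Ge et al. (2020).

## 6 Overview of Proof

We outline the proof of Theorem 4.4, ignoring logarithms and taking $S=1$. Complete proofs are in the appendices.

By Lemma 3.3, we need the drift with mean squared error $\epsilon^2$ at $2^L\approx D/\epsilon^2$ times. A posterior sample gives an estimate with variance of order $D$. Treating each time separately would therefore take about $D^2/\epsilon^4$ samples.

Lemma 4.2 lets us share this work in two ways. The first is inside a Langevin step. The difference of level $j$ in (5) has second moment $\kappa D2^{-j}$, costs $2^j$ queries, and is chosen with probability about $2^{-j}$. Each level thus adds $O(1)$ to the expected cost and $O(\kappa D)$ to the variance. Updating the entire curve has about the same cost and noise as updating one point.

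This calculation uses the regularity of the exact curve, while the algorithm interpolates the computed one. Let $\Phi(t)$ be the discounted sum, over steps, of the expected squared $\rho$-distance between the two curves at $t$. Convexity dissipates exactly this quantity, and we obtain
$$\mathbb E\|\hat v_R(t)-v(t,L)\|^2+\tfrac18\Phi(t)\le\tilde O(2^{-\ell}D)+72\,h\kappa2^\ell\max_{t'}\Phi(t').$$
Our step size makes the last term small enough to absorb, which proves Lemma 4.3.

The second saving is across chains. A level-$\ell$ curve costs $\kappa2^\ell$ queries and has mean squared error $D2^{-\ell}$. The product is $\kappa D$ at every level, so the multilevel average (6) reaches mean squared error $\epsilon^2$ with $\tilde O(\kappa D/\epsilon^2)$ queries.

## 7 Conclusion

We determined the query complexity of strongly log-concave normalizing constants, up to logarithms, for well-conditioned potentials and for finite sums with $\kappa\le n\wedge D$. The bounds depend on an effective dimension in place of $d$.

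Two questions remain. The first is the optimal dependence on $\kappa$ when $\kappa\gg n\wedge D$. Our bounds do not match there, and annealing with an accelerated sampler can be better when $n=1$ and $\kappa$ is a large power of $d$. The second is which logarithmic factors are necessary.

## A Proof of Lemma 3.3

Comparing the Gaussian transition densities of $\mathbb W$ and $\mathbb Q$ gives
$$\frac{d\mathbb W}{d\mathbb Q}=\prod_{k=0}^N\exp\Big(\langle\hat g_k,X_{k+1}-X_k\rangle+\frac{\Delta_k}2\|\hat g_k\|^2\Big).$$
Substituting (1) shows that $\hat Z=e^{-U(X_*)}\,d\mathbb W/d\mathbb Q=Z\,d\mathbb P/d\mathbb Q$. This proves unbiasedness. It also gives $\mathbb E_{\mathbb Q}|\hat Z/Z-1|=2\,\mathrm{TV}(\mathbb P,\mathbb Q)$, so the first inequality is Pinsker's.

Let $\varphi_k(x)=\mathbb E_\zeta\, e^{-U(x+\sqrt{s_k}\zeta)}$ with $\zeta\sim N(0,I)$. Since $U\ge0$ and $\nabla U$ grows at most linearly, we may differentiate under the expectation. This gives $\nabla\log\varphi_k(X_k)=-g_k$.

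Condition on $\omega,X_0,\dots,X_k$. Under $\mathbb P$, the density of $X_{k+1}$ is proportional to $\varphi_{k+1}(x)e^{-\|x-X_k\|^2/(2\Delta_k)}$. Under $\mathbb Q$, its law is $N(X_k-\Delta_k\hat g_k,\Delta_kI)$. The log-ratio of the two densities has gradient $\nabla\log\varphi_{k+1}(x)+\hat g_k$. By the Gaussian log-Sobolev inequality (Lemma F.2), the conditional KL divergence is at most $\Delta_k/2$ times the conditional $\mathbb P$-expectation of $\|\hat g_k-g_{k+1}\|^2$. The seed has the same law under both measures, so the chain rule for KL divergence completes the proof. ∎

## B Analysis of the Langevin Curve

### B.1 Proof of Lemma 4.1

Let $m=\mathbb EX_*$, where $X_*\sim\pi_{1,x_0}$. Lemma F.2 gives $m=x_0-g_0$ and $\operatorname{Cov}(X_*)\preceq I$. Since $\nabla U(0)=0$, we have $B(X_*,0)=\langle\nabla U(X_*),X_*\rangle$. We split $X_*$ into three parts:
$$\begin{aligned}
\mathbb E\langle\nabla U(X_*),m\rangle&=\langle g_0,x_0\rangle-\|g_0\|^2\le\tfrac12-\tfrac12\|g_0\|^2,\\
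\mathbb E\langle\nabla U(X_*),\Pi(X_*-m)\rangle&=\operatorname{tr}\Pi-\operatorname{tr}(\Pi\operatorname{Cov}(X_*))\le\operatorname{tr}\Pi,\\
\mathbb E\langle\nabla U(X_*),\Pi^\perp(X_*-m)\rangle&\le\tfrac12\mathbb EB(X_*,0)+\tfrac12\operatorname{tr}(H\Pi^\perp).
\end{aligned}$$
The second line is Stein's identity. The third uses Lemma F.1 and the covariance bound. Adding the three lines gives
$$\mathbb EB(X_*,0)+\|g_0\|^2\le2D+1\le3D.$$
Since $\|\nabla U(x)\|^2\le\kappa\rho^2(x,0)\le\kappa B(x,0)$, we also obtain
$$\mathbb E\|\nabla U(X_*)\|^2\le3\kappa D.\tag{7}$$

Now fix $k\le N$ and drop the subscript. Let $w=\Pi\xi-v=Y-X-\Pi^\perp\xi$. Then
$$dw=-\big(w/s+\nabla U(Y)\big)d\theta+\sqrt2\,\Pi\,dW.$$
Itô's formula and stationarity give
$$\mathbb E\|w\|^2/s=\operatorname{tr}\Pi-\mathbb E\langle\nabla U(Y),Y-X\rangle+\mathbb E\langle\nabla U(Y),\Pi^\perp\xi\rangle.$$

The pair $(X,Y(\theta))$ has the law of $(X,X_*)$, and the bridge property gives $\mathbb E[X_*-X\mid X_*]=s(X_*-x_0)$. Hence
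$$\mathbb E\langle\nabla U(Y),Y-X\rangle=s\big(\mathbb EB(X_*,0)-\langle g_0,x_0\rangle\big)\ge-\sqrt{3D}\ge-2D.$$
By Lemma F.1 and $\xi(\theta)\sim N(0,sI)$,
$$\mathbb E\langle\nabla U(Y),\Pi^\perp\xi\rangle\le\tfrac32D+\tfrac s2\operatorname{tr}(H\Pi^\perp).$$
Therefore
$$\mathbb E\|w\|^2\le\tfrac92sD,\tag{8}$$
and $\mathbb E\|v\|^2\le2\mathbb E\|w\|^2+2s\operatorname{tr}\Pi\le11sD$. ∎

### B.2 Proof of Lemma 4.2

Assume $t'<t$ and put $\delta=t-t'\le1$. Unprimed quantities refer to $t$ and primed ones to $t'$. Thus $S/2\le s<s'\le S$ and $s'-s=\delta S/2$.

**The inputs.** By the bridge property, $X-X'$ equals $\frac{s'-s}{s'}(X_*-X')$ plus an independent centered Gaussian with covariance $\frac{(s'-s)s}{s'}I$. Moreover, $X_*-X'$ has the law of $\xi'-v'$. Using $M\preceq I$, $\operatorname{tr}M\le D$ and Lemma 4.1,
$$\mathbb E\|X-X'\|_M^2\le\delta^2\,\mathbb E\|\xi'-v'\|_M^2+\delta SD\lesssim\delta SD.$$
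By (3), $\xi-\xi'$ has covariance $\frac{(s'-s)^2}{s+s'}I\preceq\delta^2SI$. Hence $u=X-X'+\xi-\xi'$ satisfies
$$\mathbb E\|\Pi u\|^2+\mathbb E\|\Pi^\perp u\|_H^2=\mathbb E\|u\|_M^2\lesssim\delta SD.\tag{9}$$

**The response.** Define $z=\Pi u-(v-v')$, so that $Y-Y'=z+\Pi^\perp u$. The Brownian terms cancel in $\xi-\xi'$, so $z$ is continuously differentiable in $\theta$. From (4),
$$\frac{dz}{d\theta}=-\frac zs-\big(\nabla U(Y)-\nabla U(Y')\big)+F,\qquad F=\frac{\Pi(X-X')}s-\Big(\frac1s-\frac1{s'}\Big)w',$$
where $w'=\Pi\xi'-v'$. Since $0\le1/s-1/s'\le2\delta/S$, the bound on $X-X'$ and (8) give $s\,\mathbb E\|F\|^2\lesssim\delta D$.

Lemma F.1 gives
$$\langle\nabla U(Y)-\nabla U(Y'),z\rangle\ge\tfrac12B(Y,Y')-\tfrac12\|\Pi^\perp u\|_H^2.$$
Together with $2\langle F,z\rangle\le\|z\|^2/s+s\|F\|^2$, this yields
$$\frac d{d\theta}\|z\|^2\le-\frac{\|z\|^2}s-B(Y,Y')+\|\Pi^\perp u\|_H^2+s\|F\|^2.$$
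All these processes are jointly stationary with finite second moments. We integrate over $\theta\in[0,1]$ and take expectations. By (9) and $S\le1$,
$$\mathbb E\|z\|^2/s+\mathbb EB(Y,Y')\lesssim\delta D.$$
Finally, $\mathbb E\|v-v'\|^2\le2\mathbb E\|z\|^2+2\mathbb E\|\Pi u\|^2\lesssim\delta SD$. ∎

## C Proof of Lemma 4.3

For $t\in\mathcal T_\ell$, write $Y_r(t)=Y(t,rh)$ and
$$e_r(t)=\hat Y_r(t)-Y_r(t)=v(t,rh)-\hat v_r(t),\qquad b_r(t)=\mathbb E\rho^2\big(\hat Y_r(t),Y_r(t)\big).$$
All second moments below are finite, because the updates are Lipschitz and there are finitely many of them. Since $h/s(t)\le2^{-10}$, we have $\mu_t\ge1/2$ and $h/2\le h_t\le h$. Also $\mu_t^2\le\eta:=e^{-2h/S}$.

Integrating (4) gives $v(t,(r+1)h)=\mu_tv(t,rh)+h_t\bar G_r(t)$. Here $\bar G_r(t)$ is the average of $\nabla U(Y(t,rh+\phi))$ over $\phi\in[0,h]$, with density proportional to $e^{\phi/s(t)}$. Suppressing $t$, we get
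$$e_{r+1}=\mu_te_r-h_t(\hat G_r-\bar G_r).$$
Under $\mathbb P$, the pair $(I_r,J_r)$ is independent of the path, of $W$, and of the earlier draws. Averaging over this pair in the cross term gives
$$\mathbb E\|e_{r+1}\|^2\le\eta\,\mathbb E\|e_r\|^2-2\mu_th_t\,\mathbb E\langle e_r,\nabla U(\hat Y_r)-\bar G_r\rangle+2h^2\big(\mathbb E\|\hat G_r\|^2+\mathbb E\|\bar G_r\|^2\big).\tag{10}$$

**Cross term.** Let $Y^\phi=Y(t,rh+\phi)$. Writing $e_r=(\hat Y_r-Y^\phi)+(Y^\phi-Y_r)$, we have
$$\begin{aligned}
\langle e_r,\nabla U(\hat Y_r)-\nabla U(Y^\phi)\rangle&\ge\tfrac12B(\hat Y_r,Y^\phi)-\tfrac12\|Y^\phi-Y_r\|_H^2\\
&\ge\tfrac14\rho^2(\hat Y_r,Y_r)-\tfrac32\|Y^\phi-Y_r\|_H^2.
\end{aligned}$$
The first inequality is Lemma F.1. The second uses $\rho^2(\hat Y_r,Y^\phi)\ge\frac12\rho^2(\hat Y_r,Y_r)-\rho^2(Y^\phi,Y_r)$ and the comparisons in the same lemma. By Lemma F.3, $\mathbb E\|Y^\phi-Y_r\|_H^2\le2h\operatorname{tr}H\le2h\kappa D$. Averaging over $\phi$ gives
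$$\mathbb E\langle e_r,\nabla U(\hat Y_r)-\bar G_r\rangle\ge\tfrac14b_r(t)-3h\kappa D.\tag{11}$$

**Noise term.** By (7) and Jensen's inequality, $\mathbb E\|\bar G_r\|^2\le3\kappa D$. By (5),
$$\mathbb E\|\hat G_r(t)\|^2=\kappa\sum_{j=0}^\ell2^{j+1}\,\mathbb E\rho^2\big(\hat Y_r(\lfloor t\rfloor_j),\hat Y_r(\lfloor t\rfloor_{j-1})\big).$$
Set $Y_r(\lfloor t\rfloor_{-1})=0$ and $b_r(\lfloor t\rfloor_{-1})=0$. By the triangle inequality, the $j$-th expectation is at most
$$3\,\mathbb E\rho^2\big(Y_r(\lfloor t\rfloor_j),Y_r(\lfloor t\rfloor_{j-1})\big)+3b_r(\lfloor t\rfloor_j)+3b_r(\lfloor t\rfloor_{j-1}).$$
The first term is $O(2^{-j}D)$, by Lemma 4.2 for $j\ge1$ and by Lemma 4.1 for $j=0$. Thus, for a universal $C_1$,
$$\mathbb E\|\hat G_r(t)\|^2\le C_1\kappa(\ell+1)D+18\kappa\sum_{j=0}^\ell2^jb_r(\lfloor t\rfloor_j).\tag{12}$$

**Closing the recursion.** Substitute (11) and (12) into (10), and use $h/2\le2\mu_th_t\le2h$. For a universal $C_2$,
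$$\mathbb E\|e_{r+1}(t)\|^2\le\eta\,\mathbb E\|e_r(t)\|^2-\frac h8b_r(t)+C_2h^2\kappa(\ell+1)D+36h^2\kappa\sum_{j=0}^\ell2^jb_r(\lfloor t\rfloor_j).$$
Define $\Phi(t)=h\sum_{r<R}\eta^{R-1-r}b_r(t)$ and $\Phi^*=\max_{t\in\mathcal T_\ell}\Phi(t)<\infty$. We have $\eta^R=e^{-2L}$ and $\sum_{r\ge0}\eta^r\le S/h$. Lemma 4.1 gives $\mathbb E\|e_0(t)\|^2\le11SD$. Unrolling the recursion yields
$$\mathbb E\|e_R(t)\|^2+\tfrac18\Phi(t)\le\mathcal E+72h\kappa2^\ell\,\Phi^*,\qquad\mathcal E=11e^{-2L}SD+C_2hS\kappa(\ell+1)D.$$

Our step size gives $72h\kappa2^\ell\le72/2^{11}<1/16$. Choosing $t$ to maximize $\Phi$ shows that $\Phi^*\le16\mathcal E$. Hence, for all $t\in\mathcal T_\ell$,
$$\mathbb E\|e_R(t)\|^2\le2\mathcal E\lesssim(\ell+1)2^{-\ell}SD.$$
For a general $t\in\mathcal T_L$, apply this bound at $\lfloor t\rfloor_\ell$. Lemma 4.2 bounds the remaining error, since $\mathbb E\|v(t,SL)-v(\lfloor t\rfloor_\ell,SL)\|^2\lesssim2^{-\ell}SD$. ∎

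## D Proof of Theorem 4.4

**Drift error.** Fix an epoch and $t\in\mathcal T_L$. Conditionally on the path, the pairs of chains in (6) are independent under $\mathbb P$. The conditional mean of $s(t)\hat g(t)$ telescopes to that of $A_L(t)$. By (4), Jensen's inequality and Lemma 4.3, its expected squared distance from $s(t)g(t)$ is $O(L2^{-L}SD)$.

The two chains of a pair approximate the same $v(t,SL)$. Hence
$$\mathbb E\|A_\ell(t)-A_{\ell-1}(t)\|^2\lesssim(\ell+1)2^{-\ell}SD,$$
where for $\ell=0$ we also use Lemma 4.1. The expected conditional variance of $s(t)\hat g(t)$ is therefore at most a constant times
$$\sum_{\ell=0}^L2^{\ell-L}(\ell+1)2^{-\ell}SD\lesssim L^22^{-L}SD.$$
Since $s(t)\ge S/2$, we obtain $\mathbb E\|\hat g(t)-g(t)\|^2\lesssim L^22^{-L}D/S$. The epoch has length $S/2$, so it contributes $O(L^22^{-L}D)$ to $\sum_k\Delta_k\mathbb E\|\hat g_k-g_k\|^2$.

**Time discretization.** Within an epoch, $\Delta_k=S2^{-L-1}$. The increments of the martingale $g$ are orthogonal, so their second moments sum to at most $\mathbb E\|g_{k'}\|^2$, where $s_{k'}=S/2$. By (4) and Lemma 4.1, this is at most $22D/S$. Each epoch thus contributes $O(2^{-L}D)$ to $\sum_k\Delta_k\mathbb E\|g_{k+1}-g_k\|^2$.

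For the last step, (7) gives $\Delta_N\mathbb E\|\hat g_N-g_{N+1}\|^2\le3\cdot2^{-\Lambda}\kappa D$.

**Accuracy.** Lemma 3.3 now gives unbiasedness and, for a universal $C_3$,
$$\big(\mathbb E_{\mathbb Q}|\hat Z/Z-1|\big)^2\le C_3\big(\Lambda L^22^{-L}D+2^{-\Lambda}\kappa D\big).$$
The chosen parameters satisfy $L\le\Lambda+3\log_2\Lambda+1\le4\Lambda$. The right-hand side is thus at most $17C_3\epsilon^2/C$. This is at most $\epsilon^2$ for $C=2\vee17C_3$.

**Cost.** The normalization and the final evaluation take $2n$ queries. A level-$\ell$ chain takes $R(\ell+1)/2\lesssim\kappa2^\ell L^2$ expected queries. Summing over epochs, levels and pairs gives
$$O\Big(\Lambda\sum_{\ell=0}^L2^{L-\ell}\kappa2^\ell L^2\Big)=O(\kappa\Lambda L^32^L)=O(\kappa D\Lambda^7/\epsilon^2).$$
Each chain performs $2^\ell R$ vector updates. It also needs a Gaussian family of that size, with the explicit covariance (3). The total computation is therefore polynomial. ∎

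## E Proof of Theorem 5.1

We use random instances, so it suffices to consider deterministic algorithms. Success implies $|\log\hat Z-\log Z|\le2\epsilon$. We take $\alpha=3/4$, $\beta=\kappa\alpha$ and $\bar x=0$.

**The term $n$.** Let $f_i$ be the constant $3nb_i$, where the $b_i$ are independent uniform bits. Then $\log Z=\text{const}-3\sum_ib_i$. If $T<n$, some bit is never seen. Its two values change $\log Z$ by $3>4\epsilon$, so the success probability is at most $1/2$. Hence $T\ge n$.

**Parameters.** Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $C_\chi=1\vee\|\chi'\|_\infty^2\vee\|\chi''\|_\infty$, and set
$$a=\frac1{8C_\chi\Lambda_0^3},\qquad m=\Big\lfloor\frac D{\Lambda_0}\Big\rfloor,\qquad q=\min\{n,\kappa,m\},\qquad K_0=\frac{a^2m}{2^{16}\epsilon^2}.$$
Since $m\ge D/(2\Lambda_0)$, it suffices to prove $T\ge qK_0/32$. If $K_0<32$, this follows from $T\ge n\ge q$. Otherwise choose $K=2^k\in(K_0/2,K_0]$, so that $5\le k\le\Lambda_0$.

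**Construction.** For $\sigma\in\{\pm1\}^k$ and $y\in\mathbb R^k$, let
$$\psi_\sigma(y)=a\prod_{j=1}^k\chi(\Lambda_0\sigma_jy_j).$$
This function and all its derivatives vanish outside the open orthant with sign pattern $\sigma$. Its Hessian has operator norm at most $kaC_\chi\Lambda_0^2\le1/8$.

Take $m$ disjoint blocks $x^1,\dots,x^m$ of $k$ coordinates each. With independent uniform bits $b_{p,\sigma}\in\{0,1\}$, define
$$U_p(x)=\tfrac18\|x^p\|^2+\sum_\sigma b_{p,\sigma}\psi_\sigma(x^p),\qquad U=\sum_{p=1}^mU_p.$$
On its block, the Hessian of $U_p$ lies between $I/8$ and $3I/8$.

Split the blocks into $q$ groups of size at most $2m/q$. Split $\{1,\dots,n\}$ into $q$ classes of sizes $n_1,\dots,n_q\ge n/(2q)$. For $i$ in class $c$, let
$$f_i=\frac n{n_c}\sum_{p\in\text{group }c}U_p.$$
The $f_i$ average to $U$. Each is convex with smoothness at most $2q\cdot3/8\le\beta$. We may take $H$ to be $3/8$ times the projector onto the $mk\le D$ block coordinates. Also $\nabla V(0)=0$. Thus Assumption 3.1 holds.

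**Dependence of $Z$ on the bits.** On each block, the quadratic part of $V$ is $\|x^p\|^2/2$. Let $\zeta\sim N(0,I_k)$ and $\nu=K\,\mathbb E[1-e^{-\psi_\sigma(\zeta)}]$, which does not depend on $\sigma$. Then
$$\log Z=\text{const}+\sum_{p=1}^m\log\Big(1-\frac\nu K\sum_\sigma b_{p,\sigma}\Big).$$
We have $\nu\le a<1$ and
$$\nu\ge(1-e^{-a})\Pr\big(\min_j|\zeta_j|\ge1/\Lambda_0\big)\ge\frac a2\big(1-\sqrt{2/\pi}\big)\ge\frac a{10}.$$
Changing any bit from $0$ to $1$ lowers $\log Z$ by at least $\nu/K$.

**Anti-concentration.** The answer to a query is determined by one bit from each block of one group, namely the bit of an orthant containing $x^p$. Reveal these bits to the algorithm. If $T\le qK/4$, at most $mK/2$ bits are revealed. Given the transcript, the remaining $u\ge mK/2$ bits are independent and uniform, and $\hat Z$ is fixed.

Consider the set of assignments in $\{0,1\}^u$ on which the algorithm succeeds. On this set, $\log Z$ lies in an interval of length $4\epsilon$. The set therefore contains no chain with more than $4\epsilon K/\nu+1$ elements. By Lemma F.4, its probability is at most
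$$\frac{4\epsilon K/\nu+1}{\sqrt{mK/2}}\le\frac{40\sqrt2\,\epsilon}a\sqrt{\frac Km}+\sqrt{\frac2{mK}}\le\frac14+\frac14<\frac23.$$
Hence $T>qK/4\ge qK_0/8$. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Co-coercivity).** In the normalization of Section 3.2, for all $x,y,a\in\mathbb R^d$,
$$|\langle\nabla U(x)-\nabla U(y),a\rangle|\le\tfrac12B(x,y)+\tfrac12\|a\|_H^2,\qquad\rho^2(x,y)\le B(x,y)\le\|x-y\|_H^2.$$

*Proof.* Convexity of $U$ and of $\frac12\|\cdot\|_H^2-U$ gives
$$U(y)+\langle\nabla U(y),x-a-y\rangle\le U(x-a)\le U(x)-\langle\nabla U(x),a\rangle+\tfrac12\|a\|_H^2.$$
Adding the same inequality for $(y,x,-a)$ gives $2\langle\nabla U(x)-\nabla U(y),a\rangle\le B(x,y)+\|a\|_H^2$. Replacing $a$ by $-a$ completes the first claim.

Apply this argument to $f_i$, with $\kappa I$ in place of $H$ and $a=(\nabla f_i(x)-\nabla f_i(y))/\kappa$. Averaging over $i$ gives $\rho^2\le B$. The last inequality is the monotonicity of the gradient of $\frac12\|\cdot\|_H^2-U$. ∎

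**Lemma F.2 (Classical facts).** Let $Y$ have density proportional to $e^{-\Psi}$, where $\Psi$ is $(1/s)$-strongly convex with Lipschitz gradient.

- *Stein's identity.* $\mathbb E\nabla\Psi(Y)=0$, and $\mathbb E\langle\nabla\Psi(Y),A(Y-\mathbb EY)\rangle=\operatorname{tr}A$ for every matrix $A$.
- *Brascamp–Lieb inequality.* $\operatorname{Cov}(Y)\preceq sI$.
- *Gaussian log-Sobolev inequality.* If $\gamma=N(m,\Delta I)$ and $d\mu/d\gamma$ is positive and $C^1$, then $\mathrm{KL}(\mu\|\gamma)\le\frac\Delta2\mathbb E_\mu\|\nabla\log\frac{d\mu}{d\gamma}\|^2$.

**Lemma F.3 (Stationary Langevin diffusion).** For $\Psi$ as in Lemma F.2, the equation $dY=-\nabla\Psi(Y)d\theta+\sqrt2\,dW$ has a stationary solution with marginal density proportional to $e^{-\Psi}$. Solutions for different $\Psi$ driven by the same $W$ can be taken jointly stationary. For $A\succeq0$ and $\phi\ge0$,
$$\mathbb E\|Y(\theta+\phi)-Y(\theta)\|_A^2\le2\phi\operatorname{tr}A.$$

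*Proof.* Two solutions driven by the same $W$ contract at rate $1/s$. The solution started from a fixed point at time $-T$ therefore converges in $L^2$ as $T\to\infty$. The limit at time $\theta$ is a fixed function of the increments of $W$ before $\theta$, shifted by $\theta$. This gives joint stationarity.

The semigroup $P_\phi$ of the diffusion is self-adjoint in $L^2$ of the invariant law. For $\psi(y)=\langle a,y\rangle$, the spectral theorem and $1-e^{-x}\le x$ give
$$\mathbb E\big(\psi(Y(\phi))-\psi(Y(0))\big)^2=2\langle\psi,(I-P_\phi)\psi\rangle\le2\phi\,\mathbb E\|\nabla\psi\|^2=2\phi\|a\|^2.$$
Summing over the columns $a$ of $A^{1/2}$ proves the claim. ∎

**Lemma F.4 (Sperner).** If a subset of $\{0,1\}^u$ contains no chain with more than $r$ elements, its uniform measure is at most $r/\sqrt u$.

*Proof.* Repeatedly removing the minimal elements splits the set into at most $r$ antichains. By Sperner's theorem, each has measure at most $2^{-u}\binom u{\lfloor u/2\rfloor}\le u^{-1/2}$. ∎
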